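# The value of the concentration game: boundary comparators, capacity, and rebalancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Balsubramani's concentration game, nature's move is limited by its cumulant generating function under the learner's own mixture. Bayesian updating guarantees regret $\eta V+\Gamma/\eta$ at scale $\eta$, total budget $V$, and comparator radius $\Gamma$. The multi-round value with per-round caps and an unrestricted learner was left open. We show that, for every convex comparator class meeting the boundary of the simplex, the value is $\eta V+\mathrm{Cap}(\mathcal B)/\eta+o(1)$ as $V\to\infty$, uniformly in the horizon and the caps. Here $\mathrm{Cap}(\mathcal B)$ is the Shannon capacity of the comparators that give some action weight zero. The lower bound holds against every learner, with an explicit, exponentially small error. The matching learner adds one rebalancing expert to Bayes, and in general no choice of prior does as well. For relative-entropy balls, we obtain a sharp transition from square-root to linear growth, and a necessary and sufficient condition for the Bayes guarantee to be asymptotically exact.

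## 1 Introduction

We ask how far a learner can improve on Bayesian updating in the concentration game of [1]. That paper bounds the value by a log-partition potential and solves two families of one-round games. It proves the bound exact when nature has one cumulative budget and the learner is required to play Bayes. Its Section 11.3 leaves open the game in which the learner is free and nature is capped in each round, so that the total budget grows with the horizon.

Lower bounds are delicate here because nature's feasible set moves with the learner's play. A move that is optimal against Bayes can be illegal against a nearby mixture. We give a strategy for nature that works against every mixture, and a learner that matches it.

### 1.1 The game and the central formula

Let $\Delta$ be the simplex on $K\ge2$ actions. Its boundary $\partial\Delta$ consists of the distributions with a zero coordinate, and all others are *interior*. A *comparator class* is a compact convex set $\mathcal C\subseteq\Delta$ containing an interior distribution. This last condition just says that every action is used by some comparator.

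> **Game 1.1 (Fixed-scale concentration game).** The data are a class $\mathcal C$, a scale $\eta>0$, and caps $q_1,\dots,q_T>0$ with total $V=\sum_tq_t$. In round $t$:
>
> 1. The learner announces any $p_t\in\Delta$.
> 2. Nature answers with $z_t\in\mathbb R^K$ satisfying $\langle p_t,z_t\rangle=0$ and $Q_t:=\eta^{-2}\log\langle p_t,e^{\eta z_t}\rangle\le q_t$.
>
> With $S_T=\sum_tz_t$, the learner pays the regret $\max_{\nu\in\mathcal C}\langle\nu,S_T\rangle$.

Write $\mathrm{Val}$ for the infimum, over learner strategies, of the worst-case regret. Game 3.1 of [1] is the case of the ball $\mathcal C_\Gamma=\{\nu:\mathrm{KL}(\nu\|\pi)\le\Gamma\}$ around an interior prior $\pi$. Theorem 3.2 there gives

$$\mathrm{Val}\le\eta V+\Gamma/\eta. \tag{1.1}$$

The *capacity* of a nonempty compact set $A\subseteq\Delta$ is that of the channel whose rows are the elements of $A$:

$$\mathrm{Cap}(A)=\sup\sum_jw_j\,\mathrm{KL}\Big(\nu_j\,\Big\|\,\sum_kw_k\nu_k\Big).$$

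The supremum is over finitely many $\nu_j\in A$ and probability weights $w$. Let $\mathcal B=\mathcal C\cap\partial\Delta$ be the set of *boundary comparators*. Our central formula is that, whenever $\mathcal B\neq\emptyset$,

$$\mathrm{Val}=\eta V+\frac{\mathrm{Cap}(\mathcal B)+o(1)}{\eta}\qquad\text{as }\eta^2V\to\infty. \tag{1.2}$$

### 1.2 Main results

Formula (1.2) holds uniformly in the horizon and the caps (Theorem 4.2). It is the same whether the budget arrives in one round or in arbitrarily many small pieces. On the lower side, the $o(1)$ term is at most $\log(1+Ke^{-\eta^2V/17})$ in size, for every class (Theorem 3.2).

Choosing the best prior in (1.1) replaces $\Gamma$ by $\mathrm{Cap}(\mathcal C)$. The further reduction to $\mathrm{Cap}(\mathcal B)$ requires a different algorithm. Bayes with one added expert achieves it (Theorem 4.1). When the two capacities differ and the caps are small, plain Bayes fails to achieve it from any prior (Proposition 4.3).

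If $\mathcal B$ is empty, even the leading term of (1.1) can be removed, and the value under constant caps has order $\sqrt T$ (Theorem 5.1). For balls the transition occurs at $\Gamma=-\log(1-\min_i\pi(i))$. From that radius on, (1.1) is asymptotically exact if and only if $\pi$ is a mixture of boundary points at relative entropy exactly $\Gamma$ (Corollary 6.1).

Finally, suppose the scale is tuned to the budget and $\mathcal B\ne\emptyset$. The envelope $2\sqrt{\Gamma V}$ of [1] improves to $2\sqrt{\mathrm{Cap}(\mathcal C)V}$, and no learner gains more than a further factor $2\sqrt2$ at any horizon (Theorem 5.2).

## 2 Beliefs, capacity, and the aimed move

Replacing $z_t$ by $\eta z_t$ and $q_t$ by $\eta^2q_t$ gives the game at scale $1$ and multiplies the value by $\eta$. **We take $\eta=1$ in all proofs, and in all statements where $\eta$ does not appear.**

We may also assume that the learner plays interior mixtures. If $p_t(i)=0$, nature can put an arbitrarily large number on coordinate $i$ at no cost and play zero afterwards.

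### 2.1 Beliefs and their information

Fix comparators $\nu_1,\dots,\nu_n$. A *belief* is a probability vector $w$ on their indices. Its mean and information are

$$m(w)=\sum_jw_j\nu_j,\qquad I(w)=\sum_jw_j\mathrm{KL}(\nu_j\|m(w))=H(m(w))-\sum_jw_jH(\nu_j),$$

where $H$ is Shannon entropy. The function $I$ is concave, and $0\le I(w)\le H(w)$. Expanding logarithms gives, for every $p\in\Delta$,

$$\sum_jw_j\mathrm{KL}(\nu_j\|p)=I(w)+\mathrm{KL}(m(w)\|p). \tag{2.1}$$

A *split* of $w$ is a finitely supported random belief $w'$ with $\mathbb Ew'=w$. The left side of (2.1) is linear in $w$, so for interior $p$ every split satisfies

$$I(w)-\mathbb EI(w')=\mathbb E\,\mathrm{KL}(m(w')\|p)-\mathrm{KL}(m(w)\|p). \tag{2.2}$$

Let $\mathbf e_j$ denote a unit vector. Given lengths $s_j\in(0,1]$, the *ray split* moves $w$ to $w+s_j(\mathbf e_j-w)$ with probability proportional to $w_j/s_j$. It is a split because $\sum_jw_j(\mathbf e_j-w)=0$.

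We use the classical redundancy–capacity theorem [13] in the following form.

**Lemma 2.1 (Redundancy and capacity).** *The supremum defining $\mathrm{Cap}(A)$ is attained with at most $K+1$ points. The mean $\rho^\star$ of a maximizer, called a center of $A$, satisfies $\mathrm{KL}(\nu\|\rho^\star)\le\mathrm{Cap}(A)$ for all $\nu\in A$.*

Bayes from an interior prior $\rho$ plays $p_t(i)\propto\rho(i)e^{S_{t-1}(i)}$. Telescoping $\log(p_{t+1}/p_t)=z_t-Q_t\mathbf 1$ gives the identity of [1, Proposition 3.4]:

$$\langle\nu,S_T\rangle=\sum_tQ_t+\mathrm{KL}(\nu\|\rho)-\mathrm{KL}(\nu\|p_{T+1}). \tag{2.3}$$

A center of $\mathcal C$ is interior, and starting from it shows $\mathrm{Val}\le\eta V+\mathrm{Cap}(\mathcal C)/\eta$.

### 2.2 Aiming at a target

Fix an interior play $p$ and a target $m\in\Delta$. Put $d=\mathrm{KL}(m\|p)$ and $r_\theta=(1-\theta)p+\theta m$.

**Lemma 2.2 (Relative entropy along a segment).** *For $0\le\theta\le1$ we have $\mathrm{KL}(r_\theta\|p)\ge\theta^2d/2$. For $0\le\theta<1$,*

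$$\mathrm{KL}(p\|r_\theta)\le\Big(1+\log\frac1{1-\theta}\Big)\theta d.$$

Given a cap $q$, let $\theta=\theta(m)$ be the largest number in $[0,1]$ with $\mathrm{KL}(p\|r_\theta)\le q$. The move *aimed at* $m$ is

$$z=\log(r_\theta/p)+\mathrm{KL}(p\|r_\theta)\mathbf 1.$$

It is feasible, since $\langle p,z\rangle=0$ and $\log\langle p,e^z\rangle=\mathrm{KL}(p\|r_\theta)$.

**Lemma 2.3 (Gain of the aimed move).** *If $\mathrm{KL}(p\|m)\le q$, then $\theta=1$ and $\langle m,z\rangle\ge d$. If $\mathrm{KL}(p\|m)\ge q$, then $\mathrm{KL}(p\|r_\theta)=q$ and*

$$\langle m,z\rangle\ge\max\{q+\theta d,\ \sqrt{2qd}\}.$$

This explains the role of the boundary. A boundary target has $\mathrm{KL}(p\|m)=\infty$, so it earns at least the whole cap against every play. A learner can stop an interior target from earning anything by playing that target.

## 3 Nature's strategy: the capacity lower bound

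Nature maintains a belief about which comparator it will finally use. After seeing $p_t$, it splits $w_{t-1}$ into $w_t$ and aims at $m_t=m(w_t)$. Against any fixed learner, $(m_t)$ is a martingale in $\mathcal C$. Hence

$$\mathbb E\max_{\nu\in\mathcal C}\langle\nu,S_T\rangle\ge\mathbb E\langle m_T,S_T\rangle=\sum_t\mathbb E\langle m_t,z_t\rangle. \tag{3.1}$$

Some feasible play does at least as well as this average. It therefore suffices to bound the last sum against every learner.

Nature would like each round to pay the cap plus the information given up in the split. It must also keep making progress, since information left at the end earns nothing. We measure progress by the concave function

$$\Psi(w)=\sum_{j\ne k}\sqrt{w_jw_k}=\Big(\sum_j\sqrt{w_j}\Big)^2-1.$$

**Lemma 3.1 (One-round dichotomy).** *Let $\nu_1,\dots,\nu_n\in\partial\Delta$. For every belief $w$, interior play $p$, and cap $q>0$, there is a split $w'$ with the following property. Let $z$ be aimed at $m(w')$, and put*

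$$G=\mathbb E\langle m(w'),z\rangle-q-\big(I(w)-\mathbb EI(w')\big).$$

*Then at least one of the following holds:*

*(a) $G\ge q/17$;*

*(b) $G\ge0$ and $\mathbb E\Psi(w')\le e^{-q/17}\Psi(w)$.*

A learner far from $m(w)$ concedes a surplus proportional to the cap. A learner close to $m(w)$ lets nature make progress proportional to the cap at no loss. Summing over rounds gives the lower bound.

**Theorem 3.2 (Capacity lower bound).** *If $\mathcal B\ne\emptyset$, then for every scale, horizon, and sequence of caps,*

$$\mathrm{Val}\ \ge\ \eta V+\frac{\mathrm{Cap}(\mathcal B)}\eta-\frac1\eta\log\big(1+Ke^{-\eta^2V/17}\big).$$

The error is small once $\eta^2V$ exceeds a constant multiple of $\log K$. Its decay cannot be faster than exponential. For $K=2$, $\mathcal C=\Delta$, and one round, the value computed in [1, Appendix A.3] is

$$\operatorname{arcosh}(e^V)=V+\log2-(\tfrac14+o(1))e^{-2V}.$$

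## 4 The learner's strategy: Bayes with a rebalancing expert

Let $u$ be the uniform distribution. Fix an interior prior $\rho$ and a weight $\delta\in(0,1)$. Define

$$x_t=z_t-Q_t\mathbf 1,\qquad X_t=\sum_{s\le t}x_s,\qquad Y_t=\prod_{s\le t}\langle u,e^{x_s}\rangle,$$

with $X_0=0$ and $Y_0=1$. The learner plays

$$p_{t+1}(i)=(1-\delta)\rho(i)e^{X_t(i)}+\delta Y_t/K. \tag{4.1}$$

In portfolio language, $e^{x_t(i)}$ is the return of asset $i$ relative to the learner. Bayes buys once and holds. Rule (4.1) places a fraction $\delta$ of the initial capital in a fund that returns to equal weights every round.

**Theorem 4.1 (A discount on interior comparators).** *Rule (4.1) defines probability vectors. For every $\nu\in\Delta$, with $\tau=\min_i\nu(i)$,*

$$\langle\nu,S_T\rangle\le(1-\tau)\sum_tQ_t+\mathrm{KL}(\nu\|\rho)+\log\frac1{1-\delta}+K\tau\log\frac e{\delta\tau}.$$

*The last term is zero when $\tau=0$.*

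Compared with (2.3), the coefficient of the budget falls from $1$ to $1-\tau$. At large budgets, only comparators near the boundary can then be worst for the learner. The prior can be chosen for those comparators alone.

**Theorem 4.2 (The capacity law).** *Suppose $\mathcal B\ne\emptyset$. There is a function $\varepsilon_{\mathcal C}$, depending only on $\mathcal C$ and tending to zero at infinity, such that for every scale, horizon, and sequence of caps,*

$$-\log\big(1+Ke^{-\eta^2V/17}\big)\ \le\ \eta\,\mathrm{Val}-\eta^2V-\mathrm{Cap}(\mathcal B)\ \le\ \varepsilon_{\mathcal C}(\eta^2V).$$

The upper bound uses only $\sum_tQ_t\le V$, so it also holds if nature allocates the budget. The lower bound uses only that each cap is known when its round starts and that the caps total $V$. It therefore also holds if the learner allocates the budget.

**Proposition 4.3 (Changing the prior is not enough).** *For every class $\mathcal C$ and $\varepsilon>0$ there is $q_0>0$ with the following property. Under a constant cap $q\le q_0$, for all sufficiently large $T$, Bayes from any interior prior has worst-case regret at least $qT+\mathrm{Cap}(\mathcal C)-\varepsilon$.*

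## 5 Interior classes and tuned scales

Without boundary comparators, the learner can keep every weight bounded below. This bounds nature's moves, and the linear term disappears.

**Theorem 5.1 (Interior classes).** *Suppose $\mathcal B=\emptyset$. Let $a>0$ be the smallest coordinate of any comparator, and let $b$ be the $\ell_\infty$ diameter of $\mathcal C$. With $\Sigma=\sum_t(4q_t+\eta^2q_t^2)$,*

$$\frac b5\sqrt\Sigma\le\mathrm{Val}\le\frac{\sqrt2}a\sqrt\Sigma.$$

The capacity law concerns a fixed scale and a growing budget. When the scale is tuned to the budget, the capacity of the whole class governs the value.

**Theorem 5.2 (The tuned value).** *If $\mathcal B\ne\emptyset$, then for every horizon and sequence of caps,*

$$\sqrt{\mathrm{Cap}(\mathcal C)V/2}\ \le\ \inf_{\eta>0}\mathrm{Val}\ \le\ 2\sqrt{\mathrm{Cap}(\mathcal C)V}.$$

## 6 Relative-entropy balls

Order the prior so that $\pi(1)\le\dots\le\pi(K)$, and put $\Gamma_i=-\log(1-\pi(i))$. The ball $\mathcal C_\Gamma$ reaches the face $\{\nu(i)=0\}$ exactly when $\Gamma\ge\Gamma_i$.

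**Corollary 6.1 (Growth of the value for balls).** *Let $\mathcal C=\mathcal C_\Gamma$, fix $\eta$ and a constant cap $q$, and let $T\to\infty$.*

*(a) If $0<\Gamma<\Gamma_1$, then $\mathrm{Val}=\Theta(\sqrt T)$.*

*(b) If $\Gamma\ge\Gamma_1$, then $\mathrm{Val}=\eta qT+c/\eta+o(1)$, where $c=\mathrm{Cap}(\mathcal B)\le\Gamma$. Equality $c=\Gamma$ holds if and only if $\pi$ lies in the convex hull of $\{\nu\in\partial\Delta:\mathrm{KL}(\nu\|\pi)=\Gamma\}$.*

*(c) If $\Gamma_1\le\Gamma\le\log(1/\pi(K))$, then $\mathrm{Cap}(\mathcal C_\Gamma)=\Gamma$ and*

$$c=\Gamma-\min_{m\in\operatorname{conv}\mathcal B}\mathrm{KL}(m\|\pi).$$

*(d) In particular, $c$ takes the following values.*

| Range | $c$ |
|---|---|
| $K=2$ and $\Gamma_1\le\Gamma<\Gamma_2$ | $0$ |
| $K\ge3$ and $\Gamma_1\le\Gamma<\Gamma_2$ | $\Gamma-\Gamma_1$ |
| $\Gamma_K\le\Gamma\le\log(1/\pi(K))$ | $\Gamma$ |
| $\Gamma\ge\log(1/\pi(1))$ | $\log K$ |

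Together with (a), the table covers every radius for two actions, and every radius for a uniform prior.

For an example where Bayes is beaten, take $\pi=(0.1,0.3,0.6)$ and $\Gamma=0.2$. The ball has capacity $0.2$, while its boundary comparators have capacity $0.2-\log(10/9)<0.095$. For small caps and long horizons, rule (4.1) more than halves the constant term achievable by Bayes from any prior.

**Proposition 6.2 (Exponential convergence).** *Let $\mathcal C=\mathcal C_\Gamma$ with $\Gamma>\Gamma_1$ and $\Gamma\notin\{\Gamma_2,\dots,\Gamma_K\}$. Then Theorem 4.2 holds with $\varepsilon_{\mathcal C}(v)=Me^{-v/M}$ for a constant $M=M(\pi,\Gamma)$.*

## 7 Related work

The closest work is [1], which builds on the regret identities of [2]. Its lower bounds against an unrestricted learner concern one round. Its Proposition 4.2 gives equality in (1.1) at long horizons under a cumulative budget, with the learner held to Bayes. Our results show when that equality depends on restricting the learner. Section 11.2 of [1] already connects the one-round game with redundancy and capacity, but does not single out the boundary comparators.

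The quantity $\eta Q_t$ is the mixability gap of online learning [8]. Sharp analyses of bounded losses include [12] for multiplicative weights and [5] for the minimax problem. The obstructions in [14] and [11] concern adapting to several comparator complexities under the learner's own variance. Here the class is fixed and losses are unbounded. Proposition 4.3 follows the pattern of the adversary in [12], which spends most of the horizon accumulating regret and then moves straight toward the comparator.

Belief splitting is due to Aumann and Maschler [3]. The proof of Theorem 5.2 is in the tradition of maximal-variation bounds for martingales [15, 16]. The signal in Lemma 3.1 is unary randomized response, as used in local privacy [9]. The logarithmic comparison in Lemma 2.2 is of a familiar kind [4]. The new step is Lemma 3.1, which converts information into regret with no loss in the coefficient, against every play and at every cap.

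At scale $1$, $Q_t$ is also the excess growth rate of portfolio theory [6]. Mixing over rebalanced portfolios is Cover's idea [7]. The identity relating a rebalanced portfolio's wealth to its excess growth appears in [17]. Fernholz, Karatzas and Ruf [10] study arbitrage under a lower bound on the market's excess growth. The present game places an upper bound on the investor's own.

## 8 Discussion

At a fixed scale, the boundary comparators determine how far (1.1) can be improved. Their existence makes the term $\eta V$ necessary, and their capacity is the asymptotically exact replacement for $\Gamma$. Nature's strategy uses large negative moves on actions that its comparator ignores. The linear lower bound therefore does not transfer to games with bounded losses.

We have not found the exact value at a given finite horizon. The leading constant for interior classes also remains open, as does the best universal lower constant in Theorem 5.2. The constant $17$ has not been optimized.

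## Appendix A: Proofs

### A.1 Proofs from Section 2

**Proof of Lemma 2.1.** The information is a continuous function of the point $\sum_jw_j(\nu_j,H(\nu_j))$. This point ranges over the convex hull of a compact set in a $K$-dimensional affine space. Compactness and Carathéodory's theorem give the first claim.

Now add a point $\nu\in A$ with weight $s\in(0,1)$ to a maximizer, and let $\rho_s=(1-s)\rho^\star+s\nu$. By (2.1), the new information is at least $(1-s)\mathrm{Cap}(A)+s\,\mathrm{KL}(\nu\|\rho_s)$. Hence $\mathrm{KL}(\nu\|\rho_s)\le\mathrm{Cap}(A)$. Let $s\downarrow0$ and use lower semicontinuity. ∎

**Proof of Lemma 2.2.** Put $f(x)=x\log x-x+1$, so that $\mathrm{KL}(r\|p)=\langle p,f(r/p)\rangle$. Taylor's formula gives

$$f(1+y)=y^2J(y),\qquad J(y)=\int_0^1\frac{1-s}{1+sy}\,ds\qquad(y\ge-1).$$

The function $J$ is decreasing, with $J(-1)=1$ and $J(0)=1/2$. Thus $J(\theta y)\ge J(y)/2$. Taking $y=m(i)/p(i)-1$ and averaging under $p$ proves the first claim.

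For the second, use $\mathrm{KL}(p\|r)=\langle p,g(r/p)\rangle$ with $g(x)=x-1-\log x$. For $x\ge1$ we have $g\le f$, because both vanish with their first derivatives at $1$ and $g''\le f''$ on $[1,\infty)$. For $x=e^{-y}$ with $y\ge0$,

$$(1+y)f(x)-g(x)=2e^{-y}\big(e^y-1-y-y^2/2\big)\ge0.$$

Since $r_\theta/p\ge1-\theta$, it follows that $\mathrm{KL}(p\|r_\theta)\le(1-\log(1-\theta))\mathrm{KL}(r_\theta\|p)$. Finally, convexity gives $\mathrm{KL}(r_\theta\|p)\le\theta d$. ∎

**Proof of Lemma 2.3.** If $\mathrm{KL}(p\|m)\le q$, then $r_\theta=m$ and $\langle m,z\rangle=d+\mathrm{KL}(p\|m)$.

If $\mathrm{KL}(p\|m)\ge q$, continuity gives $\theta>0$ and $\mathrm{KL}(p\|r_\theta)=q$. The inequality $\log(1-\theta+\theta x)\ge\theta\log x$ gives $\langle m,z\rangle\ge q+\theta d$. Also, $\langle p,z\rangle=0$ and Lemma 2.2 give

$$\langle m,z\rangle=\frac{\langle r_\theta,z\rangle}\theta=\frac{q+\mathrm{KL}(r_\theta\|p)}\theta\ge\frac q\theta+\frac{\theta d}2\ge\sqrt{2qd}.\qquad∎$$

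### A.2 Proofs from Section 3

**Proof of Lemma 3.1.** Write $m=m(w)$ and $d=\mathrm{KL}(m\|p)$.

*Completing a split.* Suppose a belief $\tilde w$ has $\mathrm{KL}(p\|m(\tilde w))<q$. Each $\nu_j$ has a zero coordinate, so $\mathrm{KL}(p\|\cdot)$ tends to infinity along the segment from $m(\tilde w)$ to $\nu_j$. There is therefore a ray split of $\tilde w$ all of whose outcomes have means $m'$ with $\mathrm{KL}(p\|m')=q$. These outcomes have $\theta(m')=1$.

To *complete* a split, apply this operation to each outcome with $\mathrm{KL}(p\|m(\tilde w))<q$ and leave the others alone. In a completed split, $m'=m(w')$ always satisfies $\mathrm{KL}(p\|m')\ge q$. Lemma 2.3 and (2.2) then give

$$G\ge d-\mathbb E\big[(1-\theta(m'))\,\mathrm{KL}(m'\|p)\big]. \tag{A.1}$$

*Case 1: $d\ge q/16$.* Complete the trivial split. If $\mathrm{KL}(p\|m)<q$, then (A.1) gives $G\ge d$. Otherwise $G\ge\theta d$, where $\theta=\theta(m)$. When $\theta\ge16/17$, this is at least $q/17$. When $\theta<16/17$, Lemma 2.2 gives

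$$q=\mathrm{KL}(p\|r_\theta)\le(1+\log17)\,\theta d\le4\theta d.$$

So (a) holds in each situation.

*Case 2: $d<q/16$.* We split by a noisy signal and then complete. Put

$$\ell=\max\{\sqrt{2q},\,3q/4\},\qquad a=\frac1{1+e^{\ell/2}}.$$

Let $P_j$ be the law on $\{0,1\}^n$ obtained from $\mathbf e_j$ by flipping each bit independently with probability $a$. Draw $\omega$ from $P=\sum_jw_jP_j$, and set

$$w_j^\omega=w_jP_j(\omega)/P(\omega),\qquad m^\omega=m(w^\omega).$$

This is a split of $w$. Let $w'$ be its completion.

*The signal makes progress.* For $j\ne k$, the product laws $P_j$ and $P_k$ differ in exactly two coordinates. Hence

$$\mathbb E\sqrt{w_j^\omega w_k^\omega}=\sqrt{w_jw_k}\sum_\omega\sqrt{P_j(\omega)P_k(\omega)}=4a(1-a)\sqrt{w_jw_k},$$

and $4a(1-a)=\cosh^{-2}(\ell/4)$. For $x\ge0$ we have $\log\cosh x\ge\min(x^2,x)/3$. This follows from $\cosh x\ge1+x^2/2$ on $[0,1]$, and from convexity beyond $1$. Thus $2\log\cosh(\ell/4)\ge q/12$. Completion cannot increase the mean of the concave function $\Psi$, so

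$$\mathbb E\Psi(w')\le e^{-q/12}\Psi(w).$$

*The signal changes ratios by a bounded amount.* The density of $P_j$ with respect to independent Bernoulli$(a)$ bits takes only the values $e^{\pm\ell/2}$. For each $\omega$, the ratios $P_j(\omega)/P(\omega)$ therefore lie in an interval $[\kappa,\kappa e^\ell]$. This interval contains $1$, their $w$-average. Consequently

$$\kappa m\le m^\omega\le\kappa e^\ell m\quad\text{coordinatewise}. \tag{A.2}$$

For any two distributions related as in (A.2), the log-ratio on their common support has range at most $\ell$ and absolute value at most $\ell$. Hoeffding's lemma states that $\log\mathbb Ee^y\le\mathbb Ey+\ell^2/8$ when $y$ has range at most $\ell$. Applied to the log-ratio, it bounds the relative entropy in either direction by $\ell^2/8$. In particular,

$$\mathrm{KL}(m^\omega\|m)\le\min(\ell,\ell^2/8)\le q. \tag{A.3}$$

*The aimed move almost reaches its target.* Put $\alpha=\exp(1-q/(4d))<1$, with $\alpha=0$ if $d=0$. Define

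$$r=\alpha p+(1-\alpha)m,\qquad r^\omega=\alpha p+(1-\alpha)m^\omega.$$

Lemma 2.2 gives $\mathrm{KL}(p\|r)\le q/4$. This also holds when $d=0$, since then $r=p$.

Because $\kappa\le1\le\kappa e^\ell$, the pair $r,r^\omega$ also satisfies (A.2). Let $y=\log(r^\omega/r)$. Then $-\langle p,y\rangle\le\ell$. Pinsker's inequality gives $\frac12\|r-p\|_1\le\sqrt{q/8}$, so also

$$-\langle p,y\rangle=\mathrm{KL}(r\|r^\omega)+\langle r-p,y\rangle\le\ell^2/8+\ell\sqrt{q/8}.$$

The first bound equals $3q/4$ if $\ell=3q/4$. The second equals $3q/4$ if $\ell=\sqrt{2q}$. Hence

$$\mathrm{KL}(p\|r^\omega)=\mathrm{KL}(p\|r)-\langle p,y\rangle\le q,$$

which means that $\theta(m^\omega)\ge1-\alpha$.

*The remaining shortfall is at most $d$.* Outcomes produced by completion contribute zero to the expectation in (A.1). By (2.1) and (A.3), that expectation is therefore at most

$$\alpha\,\mathbb E\,\mathrm{KL}(m^\omega\|p)=\alpha\big(d+\mathbb E\,\mathrm{KL}(m^\omega\|m)\big)\le\alpha(d+q).$$

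This is zero if $d=0$. Otherwise put $x=q/d>16$. Then

$$\alpha(d+q)=d(1+x)e^{1-x/4}\le17e^{-3}d<d.$$

So $G\ge0$, and (b) holds. ∎

**Proof of Theorem 3.2.** By Lemma 2.1, choose $n\le K+1$ boundary comparators and a belief $w_0$ with $I(w_0)=\mathrm{Cap}(\mathcal B)$. Cauchy–Schwarz gives $\Psi(w_0)\le K$. Nature applies Lemma 3.1 in every round. Put

$$\lambda_t=\exp\Big(-\frac1{17}\Big(V-\sum_{s\le t}q_s\Big)\Big),\qquad L_t=\log\big(1+\lambda_t\Psi(w_t)\big).$$

Condition on the past before round $t$. In case (a), concavity gives

$$\mathbb EL_t\le\log(1+\lambda_t\Psi(w_{t-1}))\le L_{t-1}+q_t/17.$$

In case (b), Jensen's inequality gives $\mathbb EL_t\le L_{t-1}$. In both cases $G\ge\mathbb EL_t-L_{t-1}$. Therefore

$$\sum_{s\le t}\big(\langle m_s,z_s\rangle-q_s\big)+I(w_t)-L_t$$

is a submartingale. At the horizon $\lambda_T=1$, and Jensen's inequality gives

$$I(w_T)\le H(w_T)\le2\log\sum_j\sqrt{w_{T,j}}=L_T.$$

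It follows that $\sum_t\mathbb E\langle m_t,z_t\rangle\ge V+I(w_0)-L_0$. Since $L_0\le\log(1+Ke^{-V/17})$, inequality (3.1) finishes the proof. ∎

### A.3 Proofs from Section 4

**Proof of Theorem 4.1.** The vector $p_1$ sums to one. Summing (4.1) gives $\sum_ip_{t+1}(i)=\langle p_t,e^{x_t}\rangle=1$. In particular,

$$(1-\delta)\langle\rho,e^{X_T}\rangle\le1,\qquad\delta Y_T\le1. \tag{A.4}$$

For fixed $x$, the function $\gamma(p,x)=\log\langle p,e^x\rangle-\langle p,x\rangle$ is nonnegative and concave in $p$. Also $\gamma(p_t,x_t)=Q_t$. The decomposition

$$u=\frac1K\,p_t+\frac{K-1}K\cdot\frac{\mathbf 1-p_t}{K-1}$$

therefore gives $\gamma(u,x_t)\ge Q_t/K$. Write $v=\sum_tQ_t$. Then

$$\langle u,X_T\rangle=\log Y_T-\sum_t\gamma(u,x_t)\le\log(1/\delta)-v/K.$$

Now write $\nu=K\tau u+(1-K\tau)\bar\nu$ with $\bar\nu\in\Delta$. Jensen's inequality and (A.4) give

$$\langle\bar\nu,X_T\rangle\le\mathrm{KL}(\bar\nu\|\rho)+\log\langle\rho,e^{X_T}\rangle\le\mathrm{KL}(\bar\nu\|\rho)+\log\frac1{1-\delta}.$$

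Let $h$ be binary entropy. By (2.1) and $I\le H$,

$$(1-K\tau)\mathrm{KL}(\bar\nu\|\rho)\le\mathrm{KL}(\nu\|\rho)+h(K\tau).$$

Combine these three bounds with $S_T=X_T+v\mathbf 1$ and $h(K\tau)\le K\tau\log(e/\tau)$. ∎

**Proof of Theorem 4.2.** The lower bound is Theorem 3.2. For the upper bound, let $\rho^\star$ be a center of $\mathcal B$, and run (4.1) with $\rho=(1-\delta)\rho^\star+\delta u$. Theorem 4.1 gives

$$\mathrm{Val}-V\le\max_{\nu\in\mathcal C}\{F_\delta(\nu)-V\tau(\nu)\}, \tag{A.5}$$

where

$$F_\delta(\nu)=\mathrm{KL}(\nu\|\rho)+\log\frac1{1-\delta}+K\tau(\nu)\log\frac e{\delta\tau(\nu)}.$$

The function $F_\delta$ is continuous and nonnegative. Since $\mathcal B\ne\emptyset$, a maximizer in (A.5) has $V\tau\le\max F_\delta$. So for fixed $\delta$, all limit points of maximizers as $V\to\infty$ lie in $\mathcal B$. The limit superior of the right side of (A.5) is thus at most

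$$\max_{\mathcal B}F_\delta\le\mathrm{Cap}(\mathcal B)+2\log\frac1{1-\delta}.$$

Take the infimum over $\delta$ in (A.5). The resulting bound depends only on $\mathcal C$ and $V$, and has limit superior at most $\mathrm{Cap}(\mathcal B)$. ∎

**Proof of Proposition 4.3.** Interior distributions are dense in $\mathcal C$. Choose finitely many of them and a belief with information greater than $\mathrm{Cap}(\mathcal C)-\varepsilon/2$. Let $a>0$ be their smallest coordinate. By (2.1), for any prior $\rho$ one of them, say $\nu$, has $\mathrm{KL}(\nu\|\rho)>\mathrm{Cap}(\mathcal C)-\varepsilon/2$.

The move $\log(r/p_t)+\mathrm{KL}(p_t\|r)\mathbf 1$ sends the Bayes iterate to any interior $r$ at cost $\mathrm{KL}(p_t\|r)$. Put $N=\lceil2/\sqrt{aq}\rceil$ and let $T\ge N$. Nature exhausts the cap in the first $T-N$ rounds, for instance by aiming at a vertex. From the resulting iterate $p$, it passes through $r_k=p+(k/N)^2(\nu-p)$ for $k=1,\dots,N$.

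These steps are feasible. Indeed $r_k\ge(k/N)^2\nu$, so

$$\mathrm{KL}(r_{k-1}\|r_k)\le\sum_i\frac{(r_k(i)-r_{k-1}(i))^2}{r_k(i)}\le\frac4{N^2}\sum_i\frac{(\nu(i)-p(i))^2}{\nu(i)}\le\frac4{N^2a}\le q.$$

Now $p_{T+1}=\nu$, and (2.3) gives regret at least $(T-N)q+\mathrm{KL}(\nu\|\rho)$. Finally, $Nq\le q+2\sqrt{q/a}\le\varepsilon/2$ for small $q$. ∎

### A.4 Proofs from Section 5

**Proof of Theorem 5.1.** *Upper bound.* Put $x_t=z_t-Q_t\mathbf 1$. The learner uses projected gradient ascent [18]: $p_1\in\mathcal C$, and $p_{t+1}$ is the Euclidean projection of $p_t+\beta x_t$ onto $\mathcal C$.

We have $\langle p_t,e^{x_t}-1-x_t\rangle=Q_t$ and $p_t(i)\ge a$. The elementary inequality $e^y-1-y\ge y^2/(2+|y|)$ then gives

$$\|x_t\|_2^2\le\frac{q_t}a\big(2+\|x_t\|_2\big)\le\frac{2q_t}a+\frac{q_t^2}{2a^2}+\frac{\|x_t\|_2^2}2.$$

So $\sum_t\|x_t\|_2^2\le\Sigma/a^2$. For $\nu\in\mathcal C$, projection does not increase the distance to $\nu$, and hence

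$$\langle\nu,z_t\rangle=\langle\nu-p_t,x_t\rangle\le\frac{\|\nu-p_t\|_2^2-\|\nu-p_{t+1}\|_2^2}{2\beta}+\frac\beta2\|x_t\|_2^2.$$

The sum over $t$ is at most $1/\beta+\beta\Sigma/(2a^2)$. Take $\beta=a\sqrt{2/\Sigma}$.

*Lower bound.* Choose $\nu,\nu'\in\mathcal C$ and $i$ with $\nu(i)-\nu'(i)=b$. Let $g_t=\max(\sqrt{8q_t},q_t)$, and let $\xi_t$ be independent uniform signs. Nature plays

$$z_t=\xi_tg_t(\mathbf e_i-p_t(i)\mathbf 1).$$

This move is centered with range $g_t$, so $Q_t\le\min(g_t^2/8,g_t)\le q_t$.

The regret is at least $\frac12\langle\nu+\nu',S_T\rangle+\frac b2|Z|$, where $Z=\sum_t\xi_tg_t$. The first term has mean zero. Since $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{\mathbb EZ^2/3}$. Also $g_t^2\ge\frac23(4q_t+q_t^2)$. The expected regret is therefore at least $b\sqrt{2\Sigma}/6\ge b\sqrt\Sigma/5$. ∎

**Proof of Theorem 5.2.** Put $C=\mathrm{Cap}(\mathcal C)$. It is positive because $\mathcal C$ contains two distinct points. The upper bound follows from (2.3) at $\eta=\sqrt{C/V}$.

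The lower bound is invariant under rescaling, so we prove it at scale $1$. If $V\ge C/2$, aiming at one boundary comparator throughout earns at least $V\ge\sqrt{CV/2}$.

Otherwise put $\beta=\sqrt{2V/C}<1$ and $D_t=q_tC/V$, so that $2q_t=\beta^2D_t$. In both cases of Lemma 2.3, the aimed move earns

$$\langle m_t,z_t\rangle\ge\beta R_t,\qquad R_t:=\min\{\mathrm{KL}(m_t\|p_t),D_t\}.$$

Nature starts from a belief attaining $\mathrm{Cap}(\mathcal C)$. If $\mathrm{KL}(m_{t-1}\|p_t)\ge D_t$, it keeps its belief. Otherwise it uses a ray split, stopping each ray when $\mathrm{KL}(m(\cdot)\|p_t)$ first reaches $D_t$, or at the end of the ray if it never does.

By (2.2), $\mathbb ER_t\ge\mathbb EI(w_{t-1})-\mathbb EI(w_t)$. Moreover, every outcome has either $R_t=D_t$ or $I(w_t)=0$. Since $I\le C$, this gives $R_t\ge D_tI(w_t)/C$. Now $\sum_tD_t=C$, and $\mathbb EI(w_t)$ is nonincreasing by concavity. Therefore

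$$\sum_t\mathbb ER_t\ge\max\{C-\mathbb EI(w_T),\ \mathbb EI(w_T)\}\ge C/2.$$

By (3.1), the value is at least $\beta C/2=\sqrt{CV/2}$. ∎

### A.5 Proofs from Section 6

Write $\pi^{-i}$ for $\pi$ conditioned on avoiding action $i$. If $\nu(i)=0$, then

$$\mathrm{KL}(\nu\|\pi)=\Gamma_i+\mathrm{KL}(\nu\|\pi^{-i}). \tag{A.6}$$

**Proof of Corollary 6.1.** By (A.6), $\mathcal B$ is nonempty exactly when $\Gamma\ge\Gamma_1$. Part (a) and the expansion in (b) follow from Theorems 5.1 and 4.2.

For comparators in the ball, (2.1) gives

$$I(w)\le\Gamma-\mathrm{KL}(m(w)\|\pi).$$

Equality holds exactly when all comparators of positive weight lie on the sphere $\mathrm{KL}(\cdot\|\pi)=\Gamma$. Since capacity is attained, this proves the rest of (b).

In (c), every vertex of the simplex lies on or outside the sphere. A point strictly inside the ball can therefore be split onto the sphere along the rays toward the vertices in its support. Applied to $\pi$, this shows $\mathrm{Cap}(\mathcal C_\Gamma)=\Gamma$. Applied to a boundary point, it produces only boundary points. So every $m\in\operatorname{conv}\mathcal B$ is a mixture of boundary points on the sphere, and that mixture has information $\Gamma-\mathrm{KL}(m\|\pi)$. This proves (c).

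The rows of (d) follow in order.

1. The set $\mathcal B$ is a single point.
2. Since $\pi(2)+\pi(K)\le1$, part (c) applies. The set $\mathcal B$ lies in the face $\{\nu(1)=0\}$ and contains $\pi^{-1}$. By (A.6), the minimum in (c) is $\Gamma_1$.
3. Every $\pi^{-i}$ lies in $\mathcal B$, and $\pi=\sum_i\frac{1-\pi(i)}{K-1}\pi^{-i}$. The minimum in (c) is zero.
4. The set $\mathcal B$ contains all vertices, and no capacity exceeds $\log K$. ∎

**Proof of Proposition 6.2.** Keep the notation of (A.5), let $c=\mathrm{Cap}(\mathcal B)$, and take $\delta\le1/2$. Constants below depend only on $(\pi,\Gamma)$. We claim that, for some constant $A$ and all $\nu\in\mathcal C_\Gamma$,

$$\mathrm{KL}(\nu\|\rho)\le c+\log\frac1{1-\delta}+A\tau\log\frac e{\delta\tau}. \tag{A.7}$$

By compactness there is $\tau_0>0$ such that $\nu(i)\ge\tau_0$ throughout the ball whenever $\Gamma_i>\Gamma$. If $\tau\ge\tau_0$, then (A.7) follows from $\mathrm{KL}(\nu\|\rho)\le\log(K/\delta)$ and $\tau\le1/K$. If $\tau=0$, it follows from Lemma 2.1.

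Suppose $0<\tau=\nu(i)<\tau_0$. The hypothesis on $\Gamma$ then gives $\Gamma_i<\Gamma$. Let $\nu'$ be $\nu$ conditioned on avoiding $i$. For every interior $\sigma$,

$$\mathrm{KL}(\nu\|\sigma)=(1-\tau)\mathrm{KL}(\nu'\|\sigma)+\tau\log(1/\sigma(i))-h(\tau).$$

Taking $\sigma=\rho$ gives

$$\mathrm{KL}(\nu\|\rho)\le\mathrm{KL}(\nu'\|\rho^\star)+\log\frac1{1-\delta}+\tau\log\frac K\delta.$$

Taking $\sigma=\pi$ shows that $\zeta:=(\mathrm{KL}(\nu'\|\pi)-\Gamma)_+$ is $O(\tau\log(e/\tau))$. To prove (A.7), it remains to show $\mathrm{KL}(\nu'\|\rho^\star)\le c+O(\zeta)$.

If $\zeta=0$, then $\nu'\in\mathcal B$ and Lemma 2.1 applies. Otherwise choose $s\in(0,1)$ so that $\nu''=(1-s)\nu'+s\pi^{-i}$ lies on the sphere. Convexity gives $s\le\zeta/(\Gamma-\Gamma_i)$. Since $\pi^{-i}\in\mathcal B$, the center $\rho^\star$ is positive off coordinate $i$. Thus $\mathrm{KL}(\cdot\|\rho^\star)-\mathrm{KL}(\cdot\|\pi)$ is a linear function with finite coefficients on this face. As $\nu''\in\mathcal B$,

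$$\mathrm{KL}(\nu'\|\rho^\star)\le\mathrm{KL}(\nu''\|\rho^\star)+\zeta+O(s)\le c+O(\zeta).$$

This proves (A.7). Insert it into (A.5), with $A'=A+K$:

$$\mathrm{Val}-V-c\le4\delta+\sup_{\tau>0}\Big\{A'\tau\log\frac e{\delta\tau}-V\tau\Big\}=4\delta+\frac{A'}\delta e^{-V/A'}.$$

Choosing $\delta=\frac12e^{-V/(2A')}$ gives the result with $M=2+2A'$. ∎
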